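\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\ii}{\mathrm{i}}

\title[The sharp CFL condition for SL schemes]{The sharp CFL condition and an order barrier for semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear interpolation semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations with coefficients that are Lipschitz in space and $\frac12$-H\"older in time. Time is discretized by a strongly zero-stable multistep method, or by an irreducible Runge-Kutta method with non-negative abscissae that are distinct modulo one. For the standard stencil width and a fixed Courant number, the scheme converges for all such equations if and only if a monotonicity CFL condition holds. Otherwise it blows up, along a subsequence of meshes, for a uniformly parabolic equation with a smooth solution. No method of this class of order two or more converges unconditionally. For A-stable methods of even order and large Courant numbers, blow-up occurs with smooth coefficients, and for central differences in high dimension even with constant diffusion matrices. In contrast, for time independent data the $\theta$-scheme with $0.99\le\theta<1$ converges without any CFL condition, although it is not monotone for large steps.
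\end{abstract}

\maketitle

\section{Introduction}

This paper is about time stepping for the Hamilton-Jacobi-Bellman equation
\begin{align}
\label{E}
u_t-\inf_{\alpha\in\mathcal A}\big\{L^\alpha[u](t,x)+f^\alpha(t,x)\big\}&=0&&\text{in}\quad Q_T=(0,T]\times\R^N,\\
\label{IV}
u(0,x)&=g(x)&&\text{in}\quad\R^N.
\end{align}
Here $L^\alpha[u]=\mathrm{tr}[a^\alpha D^2u]+b^\alpha Du$, and $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha\top}$ for an $N\times P$ matrix $\sigma^\alpha$ with columns $\sigma^\alpha_j$. Zero order terms are left out, and the data are defined for all $t\ge0$. We write $|\phi|_0$ for the supremum norm and
\[|\phi|_1=|\phi|_0+\sup\frac{|\phi(t,x)-\phi(t',x')|}{|x-x'|+|t-t'|^{1/2}},\]
and work with the class of data used in \cite{DJ14}:
\begin{enumerate}
\item[(A1)] $|g|_1+|\sigma^\alpha|_1+|b^\alpha|_1+|f^\alpha|_1$ is bounded uniformly in $\alpha$.
\end{enumerate}
We need the following known facts. The last one comes from Krylov's method of shaking the coefficients, see \cite{Kr,BJ}.

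\begin{proposition}\label{WP}
Under (A1), problem \eqref{E}--\eqref{IV} has a unique bounded viscosity solution $u$, $|u|_1<\infty$, and comparison holds for bounded semicontinuous sub- and supersolutions. For each $\ep>0$ there is a subsolution $\phi\in C_b^\infty(\bar Q_T)$ of \eqref{E} with $|\phi-u|_0\le\ep$.
\end{proposition}

Debrabant and Jakobsen \cite{DJ13,DJ14} prove that their semi-Lagrangian (SL) $\theta$-scheme converges under a CFL condition which makes it monotone, so that the theorem of Barles and Souganidis \cite{BS} applies. For $\theta<1$ and the standard stencil this forces $\dt=O(\dx)$. They also observe that the Crank-Nicolson version keeps its order of consistency with the much larger steps $\dt\sim\dx^{1/2}$. It is then natural to ask whether the CFL condition is needed for convergence, and whether some other method of second order in time can do without it.

Computations show that Crank-Nicolson can fail for non-smooth initial data \cite{PFV,BPR1}. On the other hand, BDF2 with three-point second differences is $H^1$-stable for uniformly parabolic equations in one dimension \cite{BPR2}, and monotonicity is not needed when both the solution and the nonlinearity are smooth \cite{St}. For a class of Runge-Kutta and multistep methods defined in Section \ref{sec:scheme}, we prove the following.
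\begin{enumerate}
\item In the class (A1), and for the standard stencil width, the CFL condition for monotonicity is necessary as well as sufficient. It is a true restriction for every method of order at least two (Theorem \ref{T1}).
\item A-stable methods of even order, among them Crank-Nicolson, BDF2, TR-BDF2 and the Gauss methods, fail at large Courant numbers even for $C^\infty$ coefficients. With central differences in high dimension they fail for constant diffusion matrices (Theorem \ref{T2}).
\item For time independent data, monotonicity is not necessary: the $\theta$-scheme converges without a CFL condition if $0.99\le\theta<1$ (Theorem \ref{T3}).
\end{enumerate}
The counterexamples are uniformly parabolic and have $C^\infty$ solutions. They use a large finite number of controls and a large $P$ or $N$. Their data are adapted to the given sequence of meshes, and blow-up occurs along a subsequence.

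\section{Semi-Lagrangian schemes with general time stepping}\label{sec:scheme}

Let $\mathcal I$ be multi-linear interpolation on $\dx\,\Z^N$. As in \cite{CF,DJ14} we approximate $L^\alpha$ on this grid by
\[\LL^\alpha V(x)=\sum_{j=1}^P\frac{\mathcal IV(x+k\sigma^\alpha_j+\frac{k^2}Pb^\alpha)-2V(x)+\mathcal IV(x-k\sigma^\alpha_j+\frac{k^2}Pb^\alpha)}{2k^2},\]
and put $F(t,V)=\inf_\alpha\{\LL^\alpha V+f^\alpha\}$. The truncation error is $O(k^2+\dx^2/k^2)$, so the standard choice is $k=\dx^{1/2}$. We call $P\dt/k^2$ the \emph{Courant number}. The matrix $I+\frac{\dt}\mu\LL^\alpha$ is stochastic whenever $\mu\ge P\dt/k^2$. A \emph{mesh sequence} is a sequence of parameters with
\[\dt,\quad k,\quad\dx/k,\quad\dt\log\dx\ \to0.\]
The last condition is only used in the counterexamples.

We write an $s$-stage method in summed form. The unknowns are grid functions $V_n=(V_{n,1},\dots,V_{n,s})^\top$, attached to the stage times $t_{n,i}=(n+c_i)\dt$, and the scheme is
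\begin{equation}\label{S}
V_n=g\one+\dt\sum_{j=0}^nB_{n-j}F_j,\qquad F_{j,i}=F(t_{j,i},V_{j,i}).
\end{equation}
Here $\one=(1,\dots,1)^\top$ and the $B_n$ are real $s\times s$ matrices. We identify a sequence with its generating function, for instance $B(z)=\sum B_nz^n$, so that products are convolutions. Inequalities are understood entry by entry. We assume:
\begin{enumerate}
\item[(B1)] $B$ is rational, and $B(z)-\one\beta^\top/(1-z)$ has no pole in $|z|\le1$ for some $\beta\in\R^s$ with $\beta^\top\one=1$.
\item[(B2)] The $c_i\ge0$ are distinct modulo $1$, and there is no non-empty proper set $J$ of stages with $B_{ij}(z)\equiv0$ for all $i\in J$, $j\notin J$.
\end{enumerate}

Near $z=1$ the matrix $(1-z)B(z)$ has a simple eigenvalue close to $1$, which we write as $(1-z)/\zeta(z)$. Let $\Pi(z)$ be its spectral projection and $v(z)$ the eigenvector with $\beta^\top v=1$. Then $\Pi(1)=\one\beta^\top$, $v(1)=\one$, and
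\begin{equation}\label{split}
B=\zeta^{-1}\Pi+B',\qquad\zeta(e^{-h})=h+C_qh^{q+1}+O(h^{q+2}),\quad C_q\in\R\setminus\{0\},
\end{equation}
where $B'=B(I-\Pi)$ is analytic at $1$. The integer $q$ is the order of the method for the scalar linear test equation, and we call it the \emph{order}. The method is \emph{A-stable} if the eigenvalues of $B(z)$ have non-negative real parts for $|z|<1$.

Monotonicity is governed by
\[\Omega^{(\lambda)}(z)=\lambda B(z)\big(I+\lambda B(z)\big)^{-1}=\sum_{n\ge0}\Omega_nz^n.\]
We call $\lambda>0$ \emph{admissible} if $I+\lambda B_0$ is invertible, all $\Omega_n\ge0$, and $\sum_n\Omega_n\one\le\one$. Let $\Lambda$ be the supremum of the admissible numbers, with $\Lambda=0$ if there are none.

\section{Examples of time discretizations}
\begin{enumerate}
\item The $\theta$-scheme of \cite{DJ14},
\[U_{n+1}=U_n+\dt F\big((n+\theta)\dt,V_n\big),\qquad V_n=(1-\theta)U_n+\theta U_{n+1},\]
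has $B=\theta+z/(1-z)$. For $n\ge1$,
\[\Omega_n=\frac\lambda{(1+\theta\lambda)^2}\Big(\frac{1-(1-\theta)\lambda}{1+\theta\lambda}\Big)^{n-1}.\]
Hence $\Lambda=1/(1-\theta)$, which gives the CFL condition of \cite[Theorem 4.1]{DJ14}.
\item A Runge-Kutta method with matrix $A$ and weights $\beta$ has $B=A+\frac z{1-z}\one\beta^\top$. Here $\Lambda$ is Kraaijevanger's radius of absolute monotonicity \cite{Kra}, also known as the SSP coefficient.
\item A consistent, strongly zero-stable multistep method has $s=1$, and $B$ is the quotient of its generating polynomials. Here $\Lambda$ is the step size coefficient for boundedness \cite{Sp,Lo}. For BDF2, $B=(\frac32-2z+\frac12z^2)^{-1}$ and $\Lambda=\frac12$.
\item TR-BDF2 fits into \eqref{S} with $s=2$ and $c=(2-\sqrt2,1)$, once its first stage is identified with the last stage of the previous step.
\end{enumerate}
Crank-Nicolson, BDF2 and TR-BDF2 are A-stable with $q=2$, and the Gauss methods are A-stable with $q=2s$.

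\section{A criterion for blow-up}\label{sec:crit}

We call an equation \emph{regular} if
\begin{itemize}
\item (A1) holds, $\mathcal A$ is finite, and $b^\alpha=0$;
\item $\sigma^\alpha$ is independent of $x$ and $a^\alpha$ is uniformly positive definite;
\item $g=0$, $f^\alpha=0$ for $t\le T/2$, and $u\in C_b^\infty(\bar Q_T)$.
\end{itemize}
The scheme \emph{blows up} if, along a subsequence of the meshes, it has solutions on initial parts of $[0,T]$ whose maximum modulus over the unit ball tends to infinity. If $B_0$ is lower triangular with non-negative diagonal, every stage is an explicit or implicit Euler step, and the bounded solution is unique. Since the data vanish initially, the starting procedure plays no role.

We first reduce blow-up to a finite dimensional problem. Write $\iota=(n,i)\in\Z\times\{1,\dots,s\}$. Given $\gamma>1$ and $p\in\mathbb N$, a \emph{signal} is a real sequence with $V_{n+p,i}=\gamma^pV_{n,i}$. Functions analytic in $|z|<1$ act on signals by convolution.

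A \emph{growing network at $\lambda$} consists of a finite set of nodes $\mathcal N\ni0$, signals $V^\na,W^\na$ for $\na\in\mathcal N$, and probability vectors $\pi^{\na,l}_\iota$ on $\mathcal N$. These are $p$-periodic in $n$, the index $l$ ranges over a finite set, and
\begin{align}
&V^\na=\lambda B(W^\na-V^\na),\tag{N1}\\
&W^\na_\iota=\min_l\sum_{\nb}\pi^{\na,l}_\iota(\nb)V^\nb_\iota,\tag{N2}\\
&W^\na<V^0\quad\text{and}\quad V^\na\le V^0\qquad\text{for all }\na\in\mathcal N.\tag{N3}
\end{align}
The network is \emph{stationary} if the $\pi^{\na,l}_\iota$ are independent of $\iota$ and have positive entries. Note that $V^\na=\Omega^{(\lambda)}W^\na$ implies (N1). A network at $\lambda$ gives one of the same kind at $\lambda/\vartheta$ for each $\vartheta\in(0,1)$: replace $\pi^{\na,l}$ by $(1-\vartheta)\delta_\na+\vartheta\pi^{\na,l}$ and $W^\na$ by $(1-\vartheta)V^\na+\vartheta W^\na$.

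\begin{proposition}\label{crit}
Assume (B1), (B2), and that there is a growing network at $\lambda$.
\smallskip

\noindent(a) For all large $P$ and every mesh sequence with $P\dt=\lambda k^2$ and $\dx=O(k\sqrt{\dt})$, the scheme blows up for some regular equation with $N=1$.
\smallskip

\noindent(b) There is an $N$ such that for every mesh sequence with $\dt\ge\lambda k^2$ and $\dx=O(k\sqrt{\dt})$, the scheme blows up for some regular equation with diagonal $N\times N$ matrices $\sigma^\alpha$.
\smallskip

\noindent(c) If the network is stationary, (a) and (b) hold with $\sigma^\alpha,f^\alpha\in C_b^\infty$ and without the condition $\dx=O(k\sqrt{\dt})$.
\smallskip

\noindent(d) If the network is stationary, there are $N$ and finitely many constant, diagonal, positive definite $a^\alpha$ of trace $\frac12$ with the following property. Let $\LL^\alpha$ be replaced by standard central differences. Then for every sequence $\dt=\lambda\dx^2\to0$, the scheme blows up for some regular equation with these $a^\alpha$ and with $f^\alpha\in C_b^\infty$.
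\end{proposition}

In a network each node has its own controls, whereas in the scheme all controls are available at all points. We place the nodes on the grid so that a control used at the wrong point sees almost only the value $V^0$. By (N3) it is then not optimal.

\begin{proof}
\emph{1. A colouring.} Let $\delta\in(0,1)$. We claim that for large odd $m$ there is a map $\chi:\Z_m\to\mathcal N$ such that the symmetric sets
\[S(x,\nb)=\{h\in\Z_m:\chi(x+h)=\chi(x-h)=\nb\}\]
have two properties:
\begin{itemize}
\item[(i)] for all $x,\nb,\nb'$ there is $h\in S(x,\nb)$ with $h+1\in S(x,\nb')$;
\item[(ii)] if $y\ne x$, at most a fraction $\delta$ of the $h\in S(x,\nb)$ has $\chi(y+h)\ne0$.
\end{itemize}
Choose the colours independently, with probability $p_\nb=\delta/(2|\mathcal N|)$ for each $\nb\neq0$. For all but $O(1)$ values of $h$ the points involved are distinct. Up to $O(1)$, the expected size of $S(x,\nb)$ is therefore $mp_\nb^2$, the expected number of $h$ in (i) is $mp_\nb^2p_{\nb'}^2$, and that of the exceptional $h$ in (ii) is at most $mp_\nb^2\delta/2$. Changing one colour changes each count by at most $4$. By the bounded differences inequality, a deviation larger than $m^{2/3}$ has probability at most $2\exp(-m^{1/3}/8)$. There are $O(m^2)$ counts, so the claim follows.

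\emph{2. A translation invariant system.} Put $V_\iota(y)=V_\iota^{\chi(y)}$ and $W_\iota(y)=W_\iota^{\chi(y)}$. For each control $\alpha=(x,l)$ define the symmetric probability measure
\[\mu^\alpha_\iota=\sum_\nb\pi(\nb)\,\mathrm{Unif}\,S(x,\nb),\qquad\pi=\pi_\iota^{\chi(x),l}.\]
Then $\mu^\alpha_\iota*V_\iota(x)=\sum_\nb\pi(\nb)V_\iota^\nb$. For $y\ne x$ and small $\delta$, (ii) and (N3) give
\[\mu^\alpha_\iota*V_\iota(y)\ge V^0_\iota-C\delta\gamma^n>W_\iota(y).\]
Hence $\min_\alpha\mu^\alpha_\iota*V_\iota=W_\iota$ by (N2), and
\begin{equation}\label{lattice}
V=BZ,\qquad Z_\iota=\lambda\min_\alpha(\mu^\alpha_\iota*V_\iota-V_\iota).
\end{equation}
Moreover $V\ne0$, since $W^0<V^0$.

As the inequality above is strict, \eqref{lattice} remains true if $\mu_\iota^\alpha$ is replaced by a nearby symmetric probability measure under which $\chi(x+\cdot)$ still has law $\pi$. We use this freedom in two ways.

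For (d), add $\vartheta\,\mathrm{Unif}\,\Z_m$ and reduce each $\pi(\nb)$ by $\vartheta|\chi^{-1}(\nb)|/m$, with $\vartheta>0$ small. Then $\mu^\alpha$ is positive everywhere.

For (a), let $\nu_h$, $h\in[0,m]$, be the measure with $\nu_h*V=\frac12(\mathcal IV(\cdot+h)+\mathcal IV(\cdot-h))$ on the unit grid. Divide $[0,P]$ into consecutive intervals of lengths $P\pi(\nb)$. For large $P$, each $[j-1,j]$ overlaps at most two of them. For those $[j-1,j]$ contained in the interval of $\nb$, let $h_j$ run cyclically through $S(x,\nb)$. If $[j-1,j]$ is shared by $\nb$ and $\nb'$ in proportions $1-\vartheta$ and $\vartheta$, let $h_j=h+\vartheta$ with $h$ from (i). The measure $\frac1P\sum_j\nu_{h_j}$ gives the law $\pi$ exactly and tends to $\mu^\alpha_\iota$ as $P\to\infty$. So we may take it as $\mu_\iota^\alpha$.

\emph{3. The diffusion matrices.} In (a) let $N=1$, and in (b) and (d) let $N=m$. Let $\varpi(x)=\sum_{j=1}^Njx_j/\dx$, and regard a function $Y$ on $\Z_m$ as the grid function $Y\circ\varpi$. With $H=m\lceil k/(m\dx)\rceil$ we choose
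\[\text{(a)}\ \ \sigma_j=\frac{\dx}k(H+h_j),\qquad\text{(b)}\ \ \sigma_{jj}=\frac{\dx}k\Big(H+\frac{\lambda k^2}{\dt}\mu_\iota^\alpha(j)\Big),\qquad\text{(d)}\ \ a_{jj}=\frac{\mu^\alpha(j)}2.\]
In each case $\dt\LL^\alpha Y=\lambda(\mu^\alpha_\iota*Y-Y)$. In (a) and (b) call these matrices $\sigma^\alpha_\iota$. They equal $\bar\sigma+O(\dx/k)$, where $\bar\sigma=(1,\dots,1)$ or $\bar\sigma=I$.

\emph{4. One equation for infinitely many meshes.} We choose inductively windows $I_r=T/2+[d_r,2d_r]\subset(0,T)$ and meshes $r=1,2,\dots$ from the sequence. First take $d_r<d_{r-1}/4$ so small that $(T/2,T/2+2d_r]$ contains no stage time of the meshes $1,\dots,r-1$. Then take mesh $r$ fine enough for the estimates below.

Interpolate $\sigma^\alpha_\iota-\bar\sigma$ linearly between the stage times of mesh $r$. Multiply by a smooth cut-off which is supported in $I_r$ and equals $1$ on its middle half. By (B2) the result has $|\cdot|_1$-norm at most $C\dx/(k\sqrt{\dt})\le C$, and its $|\cdot|_0$-norm is as small as we like. Let $\sigma^\alpha(t)$ be $\bar\sigma$ plus the sum of these functions. The supports are disjoint, so $|\sigma^\alpha|_1<\infty$. For a stationary network $\sigma^\alpha_\iota$ does not depend on $\iota$. Since $\dx/k\to0$, the $r$th term can then be given $C^r$-norm at most $2^{-r}$, and $\sigma^\alpha\in C_b^\infty$. In (d) we keep the constant matrices.

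It remains to start the growing solution. Write $B=M/\varrho$ with a matrix polynomial $M$ and a scalar polynomial $\varrho$ without zeros in $|z|<1$. Let $n_0\dt$ be within $\dt$ of the midpoint of $I_r$. Let $Y$ equal $\varrho^{-1}Z$ for $n\ge n_0$ and $0$ for $n<n_0$, and put $V'=MY$, $Z'=\varrho Y$. Then $V'=BZ'$. Both sequences vanish for $n<n_0$, and they agree with $V$ and $Z$ for $n\ge n_0+C$. So
\[e_\iota=Z'_\iota-\lambda\min_\alpha(\mu^\alpha_\iota*V'_\iota-V'_\iota)\]
is $O(\gamma^{n_0})$ and vanishes unless $n_0\le n<n_0+C$. Extend $e_\iota$ to $\R$ by trigonometric interpolation. Let $\omega$ be smooth, with $\omega(0)=0$, $\omega'(0)=1$, and so small a support that $\omega((t-t_\iota)/\dt)$ vanishes near all other stage times. Set
\[u_r(t,x)=\ep_r\sum_\iota\omega\Big(\frac{t-t_\iota}{\dt}\Big)e_\iota(\varpi(x)),\qquad\ep_r=\gamma^{-n_0-d_r/(10\dt)}.\]
Since $\dt\log\dx\to0$, we may assume that $u_r$ has $C^r$-norm at most $2^{-r}$. Let $u=\sum_ru_r$ and $f^\alpha=u_t-L^\alpha[u]$. This is a regular equation with solution $u$.

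The windows $I_{r'}$ with $r'>r$ contain no stage time of mesh $r$. At the stage times of this mesh up to the end of $I_r$ we therefore have $u(t_\iota,\cdot)=0$ and $\dt f^\alpha=\ep_re_\iota$. By Step 3 and homogeneity, $\ep_rV'$ solves \eqref{S} until the middle half of $I_r$ is left. At time $n_0\dt+d_r/5$ its maximum modulus over any cube of side $m\dx$ is at least $c\gamma^{d_r/(10\dt)}$, which we may assume exceeds $r$.
\end{proof}

\section{The sharp CFL condition}

\begin{theorem}[CFL condition and order barrier]\label{T1}
Assume (B1) and (B2).
\smallskip

\noindent(a) Assume (A1). Along every mesh sequence whose Courant numbers are bounded and at most $\Lambda$, the scheme \eqref{S} has a unique bounded solution, and it converges locally uniformly to $u$.
\smallskip

\noindent(b) Let $\lambda>\Lambda$. For all large $P$ and every mesh sequence with Courant number $\lambda$ and $\dx=O(k^2)$, the scheme blows up for some regular equation with $N=1$.
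\smallskip

\noindent(c) If $q\ge2$, then $\Lambda<\infty$. If $\Lambda<\infty$, there is an $N$ such that for every mesh sequence with $\dt/k^2\to\infty$ and $\dx=O(k\sqrt{\dt})$, the scheme blows up for some regular equation in $\R^N$ with diagonal $\sigma^\alpha$.
\end{theorem}

In particular, with $k=\dx^{1/2}$ the $\theta$-scheme converges for all data in (A1) at Courant number $\lambda$ if and only if $(1-\theta)\lambda\le1$. With this $k$, a $\frac12$-H\"older coefficient can move the stencil by a fixed number of cells in each time step, which is what Proposition \ref{crit} uses.

\begin{remark}
The sign conditions defining $\Lambda$ are known to be necessary for contractivity or boundedness over general classes of ordinary differential equations \cite{Kra,HMS,Sp}. The choice of inputs according to signs in Step 4 below comes from that theory, and the order barrier for unconditional positivity goes back to \cite{BC}. What is new here is necessity for convergence, with a single Bellman equation.
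\end{remark}

\begin{proof}
\emph{1. Admissible numbers.} If $\Omega=\Omega^{(\lambda)}$ has no pole in $|z|\le1$, its coefficients decay exponentially. The residue at $1$ of $(I-\Omega)\lambda B=\Omega$ then shows that $\Omega(1)\one=\one$. This applies to admissible $\lambda$. For such $\lambda$ and $0<\tau<2$,
\[\Omega^{(\tau\lambda)}=\sum_{l\ge1}\tau(1-\tau)^{l-1}\Omega^l\]
has no pole in $|z|\le1$, and $\tau\lambda$ is admissible if $\tau\le1$. A finite $\Lambda>0$ is admissible by continuity, since $(I+\lambda B_0)^{-1}=I-\Omega_0$ stays bounded.

Also $\Omega^{(\mu)}$ has no pole in $|z|\le1$ for small $\mu$. Indeed, with $R=(I+\mu B-\frac\mu{1-z}\one\beta^\top)^{-1}=I+O(\mu)$ we have
\[(I+\mu B)^{-1}=R-\frac{\mu R\one\beta^\top R}{1-z+\mu\beta^\top R\one},\]
and the denominator has positive real part. Hence for every $\lambda>\Lambda$ there is $\mu\in(\Lambda,\lambda)$ such that $\Omega^{(\mu)}$ has no pole in $|z|\le1$. As $\mu$ is not admissible, some coefficient has a negative entry.

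\emph{2. Moments.} Let $\mu$ be admissible and $\Omega=\Omega^{(\mu)}$. Write $\log v_i(e^{-h})=\tilde c_ih+\frac12\tilde d_ih^2+O(h^3)$. Let $\mathbb E_i$ be the average over $(n,j)$ with weights $(\Omega_n)_{ij}$, and let $X=n+\tilde c_i-\tilde c_j$. Expanding $\Omega v=(1+\zeta/\mu)^{-1}v$ in $h$ gives
\begin{equation}\label{mom}
\mathbb E_iX=\frac1\mu,\qquad\text{and}\qquad\mathbb E_i(X^2+\tilde d_j-\tilde d_i)=\frac2{\mu^2}\quad\text{if }q\ge2.
\end{equation}
The non-zero values of $|X|$ are at least some $\ep_0>0$ independent of $\mu$. If $q\ge2$ and $i$ minimizes $\tilde d_i$, then $\ep_0/\mu\le\mathbb E_iX^2\le2/\mu^2$. Thus $\Lambda\le2/\ep_0$.

\emph{3. Proof of (a).} Fix an admissible bound $\mu$ for the Courant numbers. Put $W_n=V_n+\frac{\dt}\mu F_n$ for $n\ge0$ and $W_n=g\one$ for $n<0$. Then \eqref{S} is equivalent to
\[V_n=\sum_{j\ge0}\Omega_jW_{n-j}.\]
The map $V_n\mapsto W_n$ is monotone and commutes with the addition of constants. The spectral radius of $\Omega_0$ is less than $1$, because $\Omega_0$ is substochastic and $I-\Omega_0$ is invertible. So each step has a unique bounded solution, and comparison holds.

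Let $g_\ep$ be a mollification with $|g_\ep-g|_0\le\ep$. The functions $(g_\ep\pm\ep)\one\pm C_\ep\dt\sum_{j\le n}B_j\one$ are super- and subsolutions for large $C_\ep$. They give uniform bounds and the initial condition. For $\phi\in C_b^\infty$ sampled at the times $(n+\tilde c_i)\dt$, the first identity in \eqref{mom} gives
\[\phi_n-\sum_j\Omega_j\phi_{n-j}=\frac{\dt}\mu\phi_t\one+O(\dt^2).\]
Since the $\Omega_j$ decay exponentially, the scheme is consistent. By the argument of \cite{BS} its half-relaxed limits are sub- and supersolutions, and Proposition \ref{WP} gives (a).

\emph{4. A growing network at $\lambda>\Lambda$.} Take $\mu\in(\Lambda,\lambda)$ from Step 1 and $\Omega=\Omega^{(\mu)}$. Let $M=\sum_n\Omega_n^+$, with positive parts taken entrywise. Then $M\one\ge\one$, strictly in those rows where some $\Omega_n$ has a negative entry, and $M^l\one$ is non-decreasing in $l$.

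Let $J$ be the set of $i$ with $(M^l\one)_i=1$ for all $l$. It is a proper set of stages. Rows $i\in J$ of the $\Omega_n$ have no negative entries, and no positive entries in columns outside $J$. So $\Omega$, and with it $\mu B=\Omega(I-\Omega)^{-1}$, has the block form excluded by (B2) unless $J$ is empty. Hence $M^l\one>\one$ for some $l$, and $h=\sum_{j<l}M^j\one$ satisfies $Mh>h>0$.

The nodes are $0$ and the pairs $\na=(n,i)\in\Z_p\times\{1,\dots,s\}$. Define $p$-periodic sequences $w^\na$ by
\[w^\na_{n-j,i'}=\begin{cases}h_{i'}&\text{if }(\Omega_j)_{ii'}>0,\\0&\text{otherwise,}\end{cases}\qquad0\le j<p.\]
Fix $p$ so large that $(\Omega w^\na)_{n,i}>h_i$, and $\ep>0$ with $\ep|\Omega w^\na|_0\le\frac14$. For all $n\in\Z$ set
\[W^\na_n=-\gamma^n(\one+\ep w^\na_n),\quad V^\na=\Omega W^\na,\qquad V^0=\mu BZ,\quad W^0=V^0+Z,\]
where $Z_n=-\frac{1-1/\gamma}{4\mu}\gamma^n\one$. Then (N1) holds.

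As $\gamma\downarrow1$ we have $\gamma^{-n}V^\na_n\to-\one-\ep(\Omega w^\na)_n$, while $\gamma^{-n}V^0_n$ and $\gamma^{-n}W^0_n$ tend to $-\frac14\one$. For $\gamma$ close to $1$ we get (N3), and also
\[V^\na_\iota<W^\nb_\iota<V^0_\iota\qquad\text{for all }\nb,\text{ if }\na\equiv\iota\pmod p.\]
So $W^\nb_\iota$ is a convex combination of $V_\iota^\na$ and $V^0_\iota$, which is (N2). We have a growing network at $\mu$, hence at $\lambda$. Now (b) and (c) follow from Proposition \ref{crit} and Step 2.
\end{proof}

\section{Blow-up for smooth and for constant coefficients}

The coefficients in Theorem \ref{T1} change at every time step. For the usual second order methods this is not needed.

\begin{theorem}[Methods of even order]\label{T2}
Assume (B1), (B2), and that the method is A-stable of even order $q$. Then there is $\lambda_0$ such that the following holds for each $\lambda\ge\lambda_0$.
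\smallskip

\noindent(a) For all large $P$ and every mesh sequence with Courant number $\lambda$, the scheme blows up for some regular equation with $N=1$ and $C_b^\infty$ coefficients. In a suitable dimension $N$ the same is true for every mesh sequence with $\dt\ge\lambda k^2$.
\smallskip

\noindent(b) There are $N$ and finitely many constant, diagonal, positive definite $a^\alpha$ of trace $\frac12$ such that, for every sequence $\dt=\lambda\dx^2\to0$, the central difference scheme blows up for some regular equation with these $a^\alpha$ and with $f^\alpha\in C_b^\infty$.
\end{theorem}

Part (a) includes the Crank-Nicolson scheme of \cite{DJ14} with $\dt=k=\dx^{1/2}$. Since BDF2 and TR-BDF2 are covered, damping of stiff modes does not prevent the instability.

The leading error of a method of even order is dispersive. For linear problems this is a classical source of mild growth in the maximum norm \cite{BT}. We let a long chain of nodes focus a small oscillation into a deep well. The infimum over the controls then rebuilds the oscillation from shifted copies of the well, with room to spare, and feeds it back into the chain.

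\begin{proof}
By Proposition \ref{crit} it suffices to find a stationary growing network at one value of $\lambda$.

\emph{1. The well and the oscillation.} Let $\varsigma$ be the sign of $(-1)^{q/2}C_q$, let $\omega_j=1-|j|/(J+1)$, and put
\[\phi(x)=-\sum_{j=1}^J\omega_j\cos jx,\qquad\psi_0(x)=-\sum_{j=1}^J\cos(jx+\varsigma j^{q+1}).\]
The function $1-2\phi\ge0$ is the Fej\'er kernel. We have $\phi(0)=-J/2$, $\phi''\ge cJ^3$ for $|x|\le1/J$, and $\phi\ge\phi(0)+cJ$ for $1/J\le|x|\le\pi$.

Since $\pi$ is irrational, Weyl's theorem on polynomial exponential sums gives $|\psi_0|_0=o(J)$. The estimate is uniform in $x$, because $x$ drops out after one van der Corput differencing.

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $J$, and $\mathcal T_0=\{\psi\in\mathcal T:|\psi-\psi_0|_0\le1\}$. For $\psi\in\mathcal T_0$ put
\[\psi^*(y)=\max_x\{\psi(x)-\phi(x-y)\}.\]
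By Bernstein's inequality $|\psi''|_0=o(J^3)$. Fix $J$ large. Then $\psi^*>0$, and the maximum is attained at a unique point $x(y)$ of the circle, with $|x(y)-y|<1/J$. The map $y\mapsto x(y)$ is continuous of degree one, hence onto. Therefore
\begin{equation}\label{env}
\psi(x)=\min_y\{\phi(x-y)+\psi^*(y)\}\qquad\text{for all }\psi\in\mathcal T_0.
\end{equation}

\emph{2. Focusing.} From now on $o(1)$ refers to $p\to\infty$. Let
\[\lambda=\big\lfloor p^q/(|C_q|(2\pi)^{q+1})\big\rfloor,\qquad d=p\lambda^2,\qquad\Omega=\Omega^{(\lambda)}.\]
By \eqref{split}, near $z=1$ we have
\[\Omega=(1+\zeta/\lambda)^{-1}\Pi+\Omega',\qquad\Omega'=\lambda B'(I+\lambda B')^{-1}.\]
By A-stability $\Omega$ has no pole in $|z|\le1$, and $\Omega(1)\one=\one$. Let $z_j=e^{-2\pi\ii j/p}$ for $|j|\le J$. Since $\lambda$ is an integer and $q$ is even,
\begin{equation}\label{phase}
(1+\zeta(z_j)/\lambda)^{-d}=\exp\big(-p\lambda\zeta(z_j)+O(1/p)\big)=e^{-\ii\varsigma j^{q+1}}+o(1).
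\end{equation}
The eigenvalues of $B'(z_j)$ are bounded and have non-negative real parts. So $\Omega'(z_j)$ has spectral radius at most $1-c/\lambda^2$ and, by Cramer's rule, norm $O(\lambda^s)$. Its Schur form gives $|\Omega'(z_j)^d|\le p^Ce^{-cp}=o(1)$.

Let $\mathcal X$ be the space of real $p$-periodic sequences $(w_{n,i})$ with the norm $|\cdot|_0$. Put $x_n=2\pi n/p$ and write $w_n=\sum_j\hat w_je^{\ii jx_n}$. The numbers $\varrho_r=(1-2\phi(x_r))/p$ form a probability vector on $\Z_p$. Define
\[(Dw)_n=\sum_r\varrho_r(\Omega^dw)_{n-r},\qquad Rw=\sum_{|j|\le J}\beta^\top\Pi(z_j)\hat w_je^{\ii jx}\in\mathcal T.\]
Averaging with $\varrho$ multiplies the modes $|j|\le J$ by $\omega_j$ and removes the others. Hence $D=D_1R+D_2$, where $D_2$ comes from $\Omega'$ and has norm $o(1)$, and
\[(D_1e^{\ii jx})_n=\omega_j(1+\zeta(z_j)/\lambda)^{-d}v(z_j)e^{\ii jx_n}.\]
By \eqref{phase}, $(D_1\psi_0)_n=\phi(x_n)\one+o(1)$. The operator $R$ is bounded uniformly in $p$, and it maps the sequence $\psi(x_n)\one$ to $\psi+o(1)$, uniformly in $\psi\in\mathcal T_0$.

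Let $\mathcal X_0=\{w\in\mathcal X:|w|_0\le|\psi_0|_0+2\}$. Given a continuous map $E:\mathcal T_0\times\mathcal X_0\to\mathcal X$, define $(\psi,w)\mapsto(\psi',w')$ by
\[w'_{n,i}=\min_r\big\{(D_1\psi_0+D_2w)_{n-r,i}+\psi^*(x_r)\big\}+E(\psi,w)_{n,i},\qquad\psi'=\psi+\psi_0-Rw'.\]
The function minimized in \eqref{env} is uniformly Lipschitz, so $w'_n=\psi(x_n)\one+E_n+o(1)$. Thus we can fix $p$ and $\delta>0$ such that the map sends $\mathcal T_0\times\mathcal X_0$ into itself whenever $|E|_0\le\delta$. By Brouwer's theorem it has a fixed point. There $Rw=\psi_0$, and hence
\begin{equation}\label{fix}
w_{n,i}=\min_r\big\{(Dw)_{n-r,i}+\psi^*(x_r)\big\}+E(\psi,w)_{n,i}.
\end{equation}

\emph{3. The network.} The nodes are $0$ and $(r,l)$ with $r\in\Z_p$ and $1\le l\le d$. Let $\bar V$ be the mean of $V^\na$ over all nodes. For small $\ep,\eta>0$ and some $\psi\in\mathcal T_0$ we look for signals with
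\begin{gather}
V^\na=\Omega W^\na,\qquad W^\na=(1-\eta)X^\na+\eta\bar V,\label{lin1}\\
X^0=V^0,\qquad X^{(r,l)}=V^{(r,l-1)}\quad(l\ge2),\label{lin2}\\
X^{(r,1)}=\min_{r'}\Big\{\big(1-\ep\psi^*(x_{r'})\big)\sum_{r''}\varrho_{r''}V^{(r+r'+r'',d)}+\ep\psi^*(x_{r'})V^0\Big\}.\label{nonlin}
\end{gather}
As $\psi^*>0$, these equations give (N1) and (N2) with positive probability vectors that do not depend on $\iota$.

Given $w\in\mathcal X_0$, prescribe $X^{(r,1)}_n=\gamma^n(-\one+\ep w_{n-r})$. Then \eqref{lin1}--\eqref{lin2} is a finite dimensional linear system. For $\eta=0$ it has a unique solution, with $V^0=0$, because $I-\Omega(z)=(I+\lambda B(z))^{-1}$ is invertible for $|z|<1$. So it has a unique solution for small $\eta$.

By uniqueness, $\gamma^{-n}V_n^{(r,l)}$ depends only on $n-r$ and $l$, and $\gamma^{-n}V_n^0$ does not depend on $n$. The right hand side of \eqref{nonlin} therefore has the form $\gamma^n(-\one+\ep\Gamma(\psi,w)_{n-r})$ with $\Gamma$ continuous.

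If $\eta\to0$ and then $\gamma\downarrow1$, we have $\gamma^{-n}V^0_n\to0$ and $\gamma^{-n}V_n^{(r,l)}\to-\one+\ep(\Omega^lw)_{n-r}$. Hence, uniformly on $\mathcal T_0\times\mathcal X_0$,
\[\Gamma(\psi,w)_{n,i}\to\min_r\big\{(Dw)_{n-r,i}+\psi^*(x_r)\big\}+O(\ep).\]
Choose $\ep$, $\gamma-1$ and $\eta$ small, in this order. The difference $E$ between $\Gamma$ and this minimum then satisfies $|E|_0\le\delta$. By \eqref{fix} there is $(\psi,w)$ with $w=\Gamma(\psi,w)$, so \eqref{nonlin} holds.

Finally, $\gamma^{-n}V^\na_n$ and $\gamma^{-n}W^\na_n$ are close to $-\one$ for $\na\ne0$, and $\gamma^{-n}V^0_n$ is close to $0$. Also $W^0-V^0=\eta(\bar V-V^0)<0$. This proves (N3).
\end{proof}

\section{Convergence without monotonicity}

The sharp condition of Theorem \ref{T1} does not carry over to time independent data.

\begin{theorem}[Unconditional convergence]\label{T3}
Assume (A1), that $\sigma^\alpha,b^\alpha,f^\alpha$ do not depend on $t$, and that $0.99\le\theta<1$. Then the solution $U$ of the $\theta$-scheme is uniformly bounded and converges locally uniformly to $u$ as $\dt,k,\dx/k\to0$, with no restriction on the Courant number.
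\end{theorem}

The diffusions may be arbitrarily degenerate. In the proof, the cone of non-negative sequences in time is replaced by a smaller cone which is preserved both by the time stepping and by infima. Put $\rho=(1-\theta)/\theta\le\frac1{99}$, so that $B=\theta(1+\rho z)/(1-z)$.

\begin{lemma}\label{cone}
For $\kappa\in[\frac34,1]$ there is a convex cone $\KK_\kappa$ of sequences $(e_n)_{n\ge0}$, closed under pointwise limits and infima, such that:
\begin{enumerate}
\item[(i)] if $(1-\kappa z)e\ge0$, then $e\in\KK_\kappa$;
\item[(ii)] if $e\in\KK_\kappa$, then $e\ge0$ and $\frac{1-\kappa z}{1-z/2}e\ge0$;
\item[(iii)] $\Omega^{(\lambda)}\KK_\kappa\subset\KK_\kappa$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\ge0$ let $h_0=y_0=1$ and
\[h_n(\tau)=\int_0^{\min(\tau,4n)}y_{n-1}(r)\,dr,\qquad y_n=h_n-y_{n-1}\qquad(n\ge1).\]
By induction $|y_n(\tau)|\le3^ne^{\tau/2}$, $|h_n|\le\frac23(3e^2)^n$ for $n\ge1$, and $y_n$ equals a constant $Y_n$ for $\tau\ge4n$. With $G=z/(1+z)$, the series $H_\tau=\sum h_n(\tau)z^n$ satisfies $GH_\tau=\sum y_{n-1}(\tau)z^n$. Hence
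\[\partial_\tau H_\tau=GH_\tau-A_\tau,\qquad A_\tau=\sum_{1\le n<\tau/4}Y_{n-1}z^n,\]
and by Duhamel's formula
\begin{equation}\label{duh}
e^{\tau G}H_{\tau'}=H_{\tau'+\tau}+\int_0^\tau e^{(\tau-r)G}A_{\tau'+r}\,dr.
\end{equation}

We claim that $A_\tau\ge0$. Take $\tau'=0$ and small $z>0$ in \eqref{duh}, multiply by $e^{-\tau G}$, and let $\tau\to\infty$. This gives $G=\sum_{n\ge1}Y_{n-1}w^n$ with $w=ze^{-4G}=Ge^{-4G}/(1-G)$. Logarithmic differentiation yields
\[w\frac{dG}{dw}=\frac{G(1-G)}{(1-2G)^2}.\]
The right hand side is $G$ plus higher powers of $G$ with non-negative coefficients. Comparing powers of $w$ gives $Y_n\ge0$ by induction, and the claim follows.

From now on $G$, $H_\tau$ and $A_\tau$ are evaluated at $\rho z$. Define
\[\KK_\kappa=\Big\{e:\ \frac{1-\kappa z}{1-z/2}H_\tau\,e\ge0\ \text{ for all }\tau\ge0\Big\}.\]
As $3e^2\rho\le\frac14$, we have $|\rho^nh_n|\le\frac234^{-n}$ for $n\ge1$. So $H_\tau/(1-z/2)$ has coefficients $2^{-n}S_n$ with $S_0=1$ and $S_n\ge\frac13$, which proves (i).

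The kernel in the definition of $\KK_\kappa$ has constant term $1$. For $n\ge1$ its $n$th coefficient is
\[\rho^nh_n-(2\kappa-1)2^{-n}S_{n-1}\le\tfrac234^{-n}-\tfrac122^{-n}S_{n-1}\le0.\]
Thus every constraint has the form $e_n\ge\sum_{j=1}^n\nu_je_{n-j}$ with $\nu_j\ge0$. Such constraints imply $e\ge0$ and are preserved by infima. With $H_0=1$ we get (ii).

Let $e\in\KK_\kappa$ and $\tilde e=\frac{1-\kappa z}{1-z/2}e$, and multiply \eqref{duh} by $\tilde e$. Since $A_r\ge0$ has no constant term, the case $\tau'=0$ gives $e^{\tau G}\tilde e\ge0$ for all $\tau$, by induction on the index of the coefficient. The general case then gives $H_{\tau'}e^{\tau G}\tilde e\ge0$. So $e^{\tau G}$ preserves $\KK_\kappa$. Finally $1/B=1/\theta-cG$ with $c>0$, and (iii) follows from
\[\Omega^{(\lambda)}=\lambda\int_0^\infty e^{-(\lambda+1/\theta)\tau}e^{c\tau G}\,d\tau.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
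We run the scheme on $[0,T+1]$. All constraints and convolutions are causal, so the lemma applies to finite sequences.

\emph{1. A minimum principle.} Suppose that bounded grid functions satisfy
\begin{equation}\label{mp}
B^{-1}e=\inf_\alpha\{\dt\LL^\alpha e+s^\alpha\},
\end{equation}
and that $s^\alpha(x)\in\KK_\kappa$ for all $\alpha$ and $x$. Then $e(x)\in\KK_\kappa$ for all $x$. Indeed, if $\lambda$ is the Courant number, \eqref{mp} reads
\[e=\Omega^{(\lambda)}\inf_\alpha\big\{(I+\tfrac{\dt}\lambda\LL^\alpha)e+\tfrac1\lambda s^\alpha\big\}.\]
The stochastic matrices $I+\frac{\dt}\lambda\LL^\alpha$ do not depend on $n$, so the right hand side preserves the cone by Lemma \ref{cone}. Since $0<\Omega_0<1$, it is a contraction in the norm $\sup_nR^{-n}|e_n|_0$ for large $R$. Iteration from $0$ proves the claim.

For $\phi\in C_b^\infty$ and a scalar sequence $\ell$ put
\[\Phi_n=\phi(0,\cdot)+\sum_{j=0}^nB_{n-j}\big(\dt\,\phi_t(j\dt,\cdot)-\ell_j\big).\]
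Then $e=V-\Phi$ satisfies \eqref{mp} with
\[s^\alpha_n=\dt\big(\LL^\alpha\Phi_n+f^\alpha-\phi_t(n\dt,\cdot)\big)+\ell_n+\theta^{-1}(-\rho)^n\big(g-\phi(0,\cdot)\big).\]
We make three choices of $\phi$ and $\ell$. As before, $g_\ep$ is a mollification with $|g_\ep-g|_0\le\ep$.

\emph{2. The lower bound.} Take the subsolution $\phi$ of Proposition \ref{WP} and $\ell_n=\ep\dt+16\ep(\frac78)^n$. The first bracket in $s_n^\alpha$ is at least $-o(1)$ and changes by $o(1)$ in one step, uniformly in $\alpha,x,n$. Hence $(1-\frac34z)s^\alpha\ge0$ on fine meshes, and $V\ge\Phi\ge u-C\ep$. As $\ep$ is arbitrary,
\begin{equation}\label{low}
V_n\ge u(n\dt,\cdot)-o(1)\qquad\text{uniformly.}
\end{equation}

\emph{3. A rough upper bound.} Take $\phi=g_\ep+C_\ep t$ and $\ell_n=-2\ep\rho^n$, with $C_\ep$ so large that $s^\alpha\le0$. For one fixed $\alpha$ we get $B^{-1}(-e)=\dt\LL^\alpha(-e)+s$ with $s\ge0$. Divide by $1-\frac34z$ and apply Step 1 with this single control. It follows that $\sum_{j\le n}(\frac34)^{n-j}e_j\le0$, so $e_n\le3\max_{j\le n}e_j^-$. With \eqref{low} and $|u|_1<\infty$ we find
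\begin{equation}\label{up}
V_n\le g+C\big(\ep+C_\ep n\dt+\sqrt{n\dt}\big)+o(1).
\end{equation}
In particular $V$ is uniformly bounded.

\emph{4. One-sided regularity in time.} Take $\ep=\sqrt{\dt}$, $\phi=g_\ep$, and $\ell_n=C\ep(2-2^{-n})$. We have $|\LL^\alpha g_\ep|\le C(|Dg_\ep|_0+|D^2g_\ep|_0)\le C/\ep$. If the constant in $\ell$ is large, $s^\alpha$ is therefore non-negative and non-decreasing in $n$, so $e\in\KK_1$. Put $V_n=g$ for $n<0$ and $\tilde V_n=\sum_{j\ge0}2^{-j-1}V_{n-j}$. By Lemma \ref{cone}(ii),
\begin{equation}\label{lip}
\tilde V_n-\tilde V_{n-1}\ge-C\sqrt{\dt}.
\end{equation}

\emph{5. The upper bound.} Regard $V$ as piecewise constant in time. Let $\bar V(t)$ be its average over $(t,t+\eta)$ against a smooth mollifier, with $\eta=\dt^{3/5}$. Write $1/B=\sum\delta_jz^j$. The scheme reads $\sum_j\delta_jV(t-j\dt)=\dt F(V(t))$ for $t\ge0$. Since $F$ is concave, $\bar V$ satisfies this relation with $\le$.

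The $\delta_j$ decay exponentially, and $1/B(e^{-h})=h-(\theta-\frac12)h^2+O(h^3)$. Taylor's formula gives
\[\bar V_t-(\theta-\tfrac12)\dt\,\bar V_{tt}\le F(\bar V)+C\dt^2\eta^{-3}=F(\bar V)+o(1).\]
Let $\phi$ be smooth. At an interior maximum of $\bar V-\phi$, over continuous time and grid points, we have $\bar V_t=\phi_t$, $\bar V_{tt}\le\phi_{tt}$ and $F(\bar V)\le F(\phi)$. Since $\theta\ge\frac12$, we get $\phi_t\le F(\phi)+o(1)$ there. As in \cite{BS}, the upper half-relaxed limit of $\bar V$ is a subsolution of \eqref{E}. By \eqref{up} it is at most $g$ at $t=0$, so it is at most $u$.

The same bound holds for the mollification of $\tilde V$, which is an exponentially weighted average of time shifts of $\bar V$. By \eqref{lip}, $\tilde V$ exceeds its mollification by at most $C\eta/\sqrt{\dt}=o(1)$. With \eqref{low} we conclude that $\tilde V\to u$ locally uniformly. The theorem follows, because $V_n=2\tilde V_n-\tilde V_{n-1}$ and $U_{n+1}=(1+\rho)\sum_{j\ge0}(-\rho)^jV_{n-j}$.
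\end{proof}

\begin{remark}
The constant $0.99$ has not been optimized, and we do not know the smallest $\theta$ for which Theorem \ref{T3} holds. Nor do we know whether Theorem \ref{T2} extends to odd orders $q\ge3$. Methods with coinciding stage times, such as the classical fourth order Runge-Kutta method, are excluded by (B2).
\end{remark}

\begin{thebibliography}{99}
\bibitem{BJ} G. Barles and E. R. Jakobsen, Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations, \emph{Math. Comp.} 76 (2007), 1861--1893.
\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991), 271--283.
\bibitem{BPR1} O. Bokanowski, A. Picarelli and C. Reisinger, High-order filtered schemes for time-dependent second order HJB equations, arXiv:1611.04939.
\bibitem{BPR2} O. Bokanowski, A. Picarelli and C. Reisinger, Stability and convergence of second order backward differentiation schemes for parabolic Hamilton-Jacobi-Bellman equations, arXiv:1802.07146.
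\bibitem{BC} C. Bolley and M. Crouzeix, Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques, \emph{RAIRO Anal. Num\'er.} 12 (1978), 237--245.
\bibitem{BT} P. Brenner and V. Thom\'ee, On rational approximations of semigroups, \emph{SIAM J. Numer. Anal.} 16 (1979), 683--694.
\bibitem{CF} F. Camilli and M. Falcone, An approximation scheme for the optimal control of diffusion processes, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 29 (1995), 97--122.
\bibitem{DJ13} K. Debrabant and E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, \emph{Math. Comp.} 82 (2013), 1433--1462.
\bibitem{DJ14} K. Debrabant and E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear Hamilton-Jacobi-Bellman equations, arXiv:1403.1217.
\bibitem{HMS} W. Hundsdorfer, A. Mozartova and M. N. Spijker, Stepsize conditions for boundedness in numerical initial value problems, \emph{SIAM J. Numer. Anal.} 47 (2009), 3797--3819.
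\bibitem{Kra} J. F. B. M. Kraaijevanger, Contractivity of Runge-Kutta methods, \emph{BIT} 31 (1991), 482--528.
\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.
\bibitem{Lo} L. L\'oczi, Exact optimal values of step-size coefficients for boundedness of linear multistep methods, arXiv:1609.07858.
\bibitem{PFV} D. M. Pooley, P. A. Forsyth and K. R. Vetzal, Numerical convergence properties of option pricing PDEs with uncertain volatility, \emph{IMA J. Numer. Anal.} 23 (2003), 241--267.
\bibitem{Sp} M. N. Spijker, The existence of stepsize-coefficients for boundedness of linear multistep methods, \emph{Appl. Numer. Math.} 63 (2013), 45--57.
\bibitem{St} G. Strang, Accurate partial difference methods II. Non-linear problems, \emph{Numer. Math.} 6 (1964), 37--46.
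\end{thebibliography}

\end{document}
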